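\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\W}{\mathcal W}
\newcommand{\I}{\mathcal I}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{Z_{\mathrm{ad}}}
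\newcommand{\id}{\mathrm{id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pr}[1]{\langle #1\rangle}

\title{Analyticity and first-order selection in the localization of\\
nonlocal gradient-based energies and control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
We study energies built on the finite-horizon fractional gradient $D^s_\delta$ as $s\to1^-$. On any Lipschitz domain we construct a change of unknown that turns $D^s_\delta$ into an analytic perturbation of $\nabla$ in operator norm. Linear Dirichlet problems, including that of the fractional Laplacian, therefore depend analytically on $s$ across $s=1$. We then compute the first-order $\Gamma$-limit for differentiable quasiconvex energies with $p$-growth and, when $p>n$, for polyconvex energies that blow up as the Jacobian vanishes. Neither regularity nor uniqueness of minimizers is assumed. The limit gives an explicit rule for which classical minimizers the nonlocal model selects. It yields a criterion for the localization of non-convex optimal control problems, and it shows that localization can fail for a homogeneous Ogden material.

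\section{Introduction}

This paper concerns the limit $s\to1^-$ in the control problems
\[
\begin{cases}
\min\{\F(u,g)\ |\ (u,g)\in X_s\times\Z\},\\
u\in\operatorname{argmin}_{X_s}\W^s_g,
\end{cases}
\qquad
\W^s_g(u):=\int_\Omega W(x,u,D^s_\delta u)\,dx-\pr{g,u}.
\]
The control $g$ is a body force. The state $u$ is a displacement in a fractional Sobolev space $X_s$, and it vanishes outside a Lipschitz domain $U$. The operator $D^s_\delta$ is the gradient of order $s$ and horizon $\delta$ introduced in \cite{BCM23} as a basis for nonlocal hyperelasticity.

Under upper growth bounds on $W$, such energies $\Gamma$-converge to their classical counterpart $\W^1_g$ \cite{BCM21,CKS}. Cueto and Siktar \cite{CS} used this to pass to the limit in the control problem for the $p$-Dirichlet energy. They left the non-convex case open, for the following reason. $\Gamma$-convergence shows that limits of nonlocal minimizers minimize $\W^1_g$, but it does not say \emph{which} minimizers arise in this way, and the local optimal state might not be among them. A similar obstacle appears in the regularization of control problems in classical finite elasticity \cite{SS}, whose existence theory goes back to \cite{LSW}. Siktar \cite{Sik} avoids it by allowing a fixed energy tolerance in both the nonlocal and the local constraint. The paper \cite{CS} also asks for rates of convergence and expects them to require a regularity theory.

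We address both questions by finding the next term in the expansion of the energy. No regularity theory is needed.

The first result, Theorem \ref{thm:analytic}, says that $s\to1$ is a regular perturbation. The operators $D^s_\delta$ do not converge to $\nabla$ in norm, since they are compact on $W^{1,p}_0(U)$. Nevertheless, there are isomorphisms $J_s:W^{1,p}_0(U)\to X_s$ such that
\[
D^s_\delta J_s=\nabla+(1-s)B_1+(1-s)^2B_2+\cdots,
\]
and this series converges in operator norm. Hence linear problems with bounded measurable coefficients are analytic at $s=1$. By the same method, the Green operator of the fractional Laplacian on a Lipschitz domain is analytic for all $s>0$. The closest earlier results that we know concern this last operator. Jarohs, Salda\~na and Weth \cite{JSW} proved differentiability at $s=1$, in the uniform norm, on $C^2$ domains. Bungert and del Teso \cite{BdT} obtained the rate $\sqrt{1-s}$ in $H^s$, allowing nonzero exterior data. For zero exterior data we obtain the rate $1-s$.

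The main result is the expansion
\begin{equation}\label{eq:intro}
\min\W^s_g=\min\W^1_g+(1-s)\min_{u\in\operatorname{argmin}\W^1_g}\B_g(u)+o(1-s),
\end{equation}
together with the corresponding first-order $\Gamma$-limit in the sense of \cite{AB}. When $W$ does not depend on $u$,
\[
\B_g(u)=\pr{g,Lu}+R_u(Lu).
\]
Here $L$ is a finite-horizon version of $-\frac12\log(-\Delta)$ (see \cite{CW}), and $R_u$ is the reaction force that holds the body in place. The nonlocal model thus selects those minimizers for which the applied and reaction forces do the least work on the displacement $Lu$.

Theorem \ref{thm:Q} proves this for the quasiconvex densities of \cite{CS}, provided they are differentiable with the natural bounds. Theorem \ref{thm:P} proves it for densities of Ogden type, which are infinite when orientation is reversed, provided $p>n$. In that class an arbitrarily small additive perturbation can have infinite energy, and the Euler--Lagrange equation is not available. We show that the reaction force is still a finite measure on $\partial U$, and we construct nonlocal states whose nonlocal gradient is prescribed \emph{exactly} in $U$, away from a layer of width $o(1-s)$. First-order selection has been studied for fractional perimeters in \cite{DPPP}. We know of no such result for quasiconvex or polyconvex energies.

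For the control problem, Theorem \ref{thm:reach} gives a sufficient condition and a necessary condition for a local state to be reached with controls that differ from the local one by $O(1-s)$. The two conditions differ only in the case of ties. Theorem \ref{thm:fail} then answers the question left open in \cite{CS} in the negative. Localization can fail for a homogeneous, isotropic, frame-indifferent material with a tracking cost, even when the local optimal pair is unique.

Several tools are borrowed. The translation between $D^s_\delta$ and $\nabla$ is from \cite{BCM23,CKS}. Conjugating a fixed operator by an analytic family and applying Cauchy's formula is a device from the theory of commutators \cite{CRW,RW}. The inner and outer variations of energies with multiplicative bounds follow Ball \cite{Ball02}.

Section \ref{sec:prelim} fixes the notation and assumptions. Section \ref{sec:analytic} proves analyticity in $s$. Section \ref{sec:asym} computes the first-order $\Gamma$-limit, for quasiconvex energies in Subsection \ref{sub:Q} and for polyconvex ones in Subsection \ref{sub:P}. Section \ref{sec:control} treats the control problems, and Section \ref{sec:future} records what remains open.

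\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Basic definitions}

We fix $n\ge2$, $p\in(1,\infty)$, $\delta>0$ and a bounded Lipschitz domain $U\subset\R^n$. For $t>0$ let
\[
U_t:=U+B(0,t),\qquad U_{-t}:=\{x\in U\ |\ \dist(x,\partial U)>t\},
\]
so that $|U_t\setminus U_{-t}|\le Ct$ for $t\le1$. The set $\Omega$ is bounded and open and contains $U_\delta$. The setting of \cite{CS} is $U=\Omega_{-\delta}$.

We write $\|\cdot\|_q$ for the norm of $L^q(\R^n)$ and $C^\alpha$ for the bounded H\"older functions on $\R^n$. With $\pr\xi:=(1+|\xi|^2)^{1/2}$, the Bessel potential spaces are $H^{r,p}:=\pr D^{-r}L^p(\R^n)$. Target spaces are omitted. Loads $g\in L^{p'}(U)$ are extended by zero, and $\pr{g,u}:=\int_Ug\cdot u\,dx$. The state spaces are
\[
X_s:=\{u\in H^{s,p}\ |\ u=0\text{ a.e.\ outside }U\},\qquad\text{so that }X_1=W^{1,p}_0(U).
\]
Throughout the paper, $\ep:=1-s$.

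Let $w\in C_c^\infty([0,1))$ be nonincreasing and equal to $1$ near $0$, and put $w_\delta(r):=w(r/\delta)$. For $0<s<1$ the \textbf{nonlocal gradient} is
\[
D^s_\delta u(x):=c_{n,s}\int\frac{u(x)-u(y)}{|x-y|}\otimes\frac{x-y}{|x-y|}\,
\frac{w_\delta(|x-y|)}{|x-y|^{n+s-1}}\,dy,
\qquad
c_{n,s}:=\frac{\ep\,\Gamma(\frac{n+s+1}2)}{\pi^{n/2}2^{\ep}\,\Gamma(\frac{3-s}2)} .
\]
It extends by density to $H^{s,p}$, and we set $D^1_\delta:=\nabla$. By \cite{BCM23,CKS},
\[
D^s_\delta u=\nabla(Q_s*u),\qquad Q_s(x):=c_{n,s}\int_{|x|}^\infty\frac{w_\delta(r)}{r^{n+s}}\,dr .
\]
We also write $Q_s$ for the convolution operator. It maps $X_s$ into $W^{1,p}_0(\Omega)$.

The quotient $c_{n,s}/\ep$ is holomorphic for $|\ep|<2$ and equals $1/\omega_n$ at $s=1$, where $\omega_n:=|B(0,1)|$. Thus
\[
q_s:=\int Q_s\,dx=\frac{\omega_nc_{n,s}}\ep\,\delta^\ep\int_0^1|w'(r)|\,r^\ep\,dr
=1+\ep(\log\delta+\kappa)+O(\ep^2),
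\]
with $\kappa$ depending only on $n$ and $w$. By dominated convergence, for every Schwartz function $u$ the quotient $(Q_su-u)/\ep$ converges pointwise, as $s\to1^-$, to
\begin{equation}\label{eq:L}
Lu(x):=(\log\delta+\kappa)\,u(x)+\int\big(u(x+h)-u(x)\big)k(h)\,dh,
\qquad k(h):=\frac1{\omega_n}\int_{|h|}^\infty\frac{w_\delta(r)}{r^{n+1}}\,dr .
\end{equation}
Since $0\le k(h)\le C|h|^{-n}$ and $k$ has compact support, this formula also defines $Lu$ for $u\in W^{1,p}$ and for $u\in C^\alpha$.

\subsection{Functional analytic framework}

Let $S^m$ be the class of symbols with $|\partial^\beta a(\xi)|\le C_\beta\pr\xi^{m-|\beta|}$ for all $\beta$. We use the following facts \cite[Chapter VI, \S\S4--5]{St93}, in which the constants are uniform on bounded subsets of $S^m$.
\begin{itemize}
\item $a(D)$ maps $H^{r,p}$ to $H^{r-m,p}$.
\item If $0<m<\alpha<1$, then $a(D)$ maps $C^\alpha$ to $C^{\alpha-m}$.
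\item If $m>0$, the kernel $K$ of $a(D)$ is smooth away from the origin, where $|K(h)|+|h||\nabla K(h)|\le C|h|^{-n-m}$.
\end{itemize}

\begin{lemma}[The symbol of $Q_s$]\label{lem:symbol}
The function $s\mapsto\widehat Q_s(\xi)$ extends holomorphically, without zeros, to a complex disc centered at $1$ that does not depend on $\xi$. Moreover:
\begin{itemize}
\item[a)] The symbols $\big(\pr\xi^{\re\ep}\widehat Q_s\big)^{\pm1}$ form a bounded subset of $S^0$.
\item[b)] For every $\gamma>0$, the symbols $\widehat Q_s^{\pm1}$ are given near $s=1$ by power series $1\pm\ep\widehat L+\cdots$ that converge in $S^\gamma$. Here $\widehat L$ is the symbol of $L$.
\end{itemize}
\end{lemma}

\begin{proof}
For $|\ep|\le1/2$ let
\[
\psi_s(x):=-\frac{c_{n,s}}\ep\int_{|x|}^\infty w_\delta'(r)\,r^{\ep-n}\,dr .
\]
These functions are constant near the origin. They form a bounded family in $C_c^\infty(B(0,\delta))$ and are holomorphic in $s$. For real $s<1$, Fubini's theorem and an integration by parts give $Q_s(x)=\ep\int_0^1\tau^{\ep-1-n}\psi_s(x/\tau)\,d\tau$. Hence $\widehat\psi_s(0)=q_s$ and
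\[
\widehat Q_s(\xi)=q_s+\ep\int_0^1\tau^{\ep-1}\big(\widehat\psi_s(\tau\xi)-q_s\big)\,d\tau .
\]
This formula provides the holomorphic extension. With $N:=\max\{1,|\xi|\}$ it can be rewritten as
\[
\widehat Q_s(\xi)-q_sN^{-\ep}
=\ep\int_0^{1/N}\tau^{\ep-1}\big(\widehat\psi_s(\tau\xi)-q_s\big)\,d\tau
+\ep\int_{1/N}^1\tau^{\ep-1}\widehat\psi_s(\tau\xi)\,d\tau .
\]
We have $|\widehat\psi_s(\tau\xi)-q_s|\le C\tau N$ in the first integral and $|\widehat\psi_s(\tau\xi)|\le C(\tau N)^{-1}$ in the second. So the right-hand side is at most $C|\ep|N^{-\re\ep}$ in modulus, and $|\widehat Q_s|$ is comparable to $N^{-\re\ep}$ for small $|\ep|$. For $|\beta|\ge1$,
\[
|\partial^\beta\widehat Q_s(\xi)|\le C_\beta\int_0^1\frac{\tau^{\re\ep-1+|\beta|}}{\pr{\tau\xi}^{|\beta|+1}}\,d\tau\le C_\beta N^{-\re\ep-|\beta|}.
\]
This proves a). In particular $\widehat Q_s^{\pm1}$ is bounded in $S^\gamma$ on a small disc, so Cauchy's estimates show that its Taylor series converges in $S^\gamma$. The linear coefficient is identified by \eqref{eq:L}.
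\end{proof}

From now on $s$ is close to $1$ unless we say otherwise, and we set
\[
P_s:=Q_s^{-1},\qquad L_s:=(1-P_s)/\ep .
\]
By a), $Q_s:H^{\re s,p}\to W^{1,p}$ is an isomorphism, with uniform bounds on it and on its inverse. By b), the symbol of $L_s$ converges to that of $L$ in $S^\gamma$ for every $\gamma>0$.

\subsection{Energies}

For $g\in L^{p'}(U)$ and $s\le1$ we define
\[
\W^s_g(u):=\int_\Omega W(x,u,D^s_\delta u)\,dx-\pr{g,u}\quad\text{if }u\in X_s,
\]
and $\W^s_g:=+\infty$ elsewhere in $L^p$. The minimum of $\W^s_g$ is denoted by $m_s(g)$ and the set of minimizers by $\M_s(g)$.

\begin{assumption}[Energy densities]\label{ass}
One of the following holds.
\begin{itemize}
\item[\textbf{(Q)}] $W:\Omega\times\R^n\times\R^{n\times n}\to\R$ is measurable in $x$, of class $C^1$ in $(u,A)$ and quasiconvex in $A$. For some $c,C>0$,
\[
c|A|^p-C\le W\le C(1+|u|^p+|A|^p),\qquad |D_uW|+|D_AW|\le C(1+|u|^{p-1}+|A|^{p-1}).
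\]
\item[\textbf{(P)}] $p>n$ and $W(x,u,A)=\Psi(x,I+A)$, where $\Psi:\R^n\times\R^{n\times n}\to[0,\infty]$ is polyconvex, $\Psi(x,I)=0$ and $\Psi(x,F)\ge c|F|^p-C$. There are $\theta\in(0,1)$ and a Borel matrix field $T$ such that, whenever $\Psi(x,F)<\infty$ and $|h|,|G|,|H|\le\theta$,
\begin{align}
|\Psi(x+h,(I+G)F(I+H))-\Psi(x,F)|&\le C(1+\Psi(x,F))(|h|+|G|+|H|),\label{eq:P1}\\
|\Psi(x,(I+G)F)-\Psi(x,F)-T(x,F):G|&\le C(1+\Psi(x,F))|G|^2.\label{eq:P2}
\end{align}
\end{itemize}
\end{assumption}

Polyconvexity means here that $\Psi$ is a lower semicontinuous function of $x$ and the minors of $F$ which is bounded below and convex in the minors. For differentiable $\Psi$, the field $T=D_F\Psi\,F^T$ is the Kirchhoff stress. Under (P) we have $|T|\le C(1+\Psi)$ and $T(x,I)=0$, so
\begin{equation}\label{eq:quad}
0\le\Psi(x,I+G)\le C|G|^2\qquad\text{for }|G|\le\theta .
\end{equation}

\begin{example}[Ogden materials]\label{ex:ogden}
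Let $p>n$, $q\ge1$, $a_1,a_3>0$ and $a_2\ge0$. Set
\[
\Psi(F):=a_1|F|^p+a_2|\operatorname{cof}F|^q+a_3(\det F)^2-a_4\log\det F-a_5\quad\text{if }\det F>0,
\]
and $\Psi(F):=+\infty$ otherwise. Choose $a_4>0$ and $a_5$ so that the convex function $\sigma\mapsto\Psi(e^\sigma I)$ and its derivative vanish at $0$. The arithmetic-geometric mean inequality gives $\Psi(F)\ge\Psi((\det F)^{1/n}I)\ge0$. Each of the first three terms is at most $C(1+\Psi)$, and Taylor's formula then gives \eqref{eq:P1} and \eqref{eq:P2}. So (P) holds.
\end{example}

In both cases $v\mapsto\int_\Omega W(x,v,\nabla v)\,dx$ is sequentially weakly lower semicontinuous on $W^{1,p}_0(\Omega)$; see \cite{AF} for (Q) and \cite{Ball77,BCO} for (P). The sets $\M_s(g)$ are nonempty by the direct method, as in \cite{CKS,CS}.

\begin{lemma}[Compactness]\label{lem:compact}
Let $s\to1^-$ along a sequence, let $g_s\rightharpoonup g$ in $L^{p'}$, and suppose that $\W^s_{g_s}(u_s)\le C$. Put $v_s:=Q_su_s$. Along a subsequence, $v_s\rightharpoonup u$ in $W^{1,p}$ and $u_s\to u$ in $L^p$ for some $u\in X_1$, and $\W^1_g(u)\le\liminf\W^s_{g_s}(u_s)$. If $p>n$, then $u_s\to u$ uniformly.
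\end{lemma}

\begin{proof}
We have $u_s=v_s-\ep L_sv_s$, and $\|L_sv_s\|_p\le C\|\nabla v_s\|_p$ by Poincar\'e's inequality in $\Omega$. Coercivity therefore bounds $v_s$ in $W^{1,p}_0(\Omega)$. Hence $u_s-v_s\to0$ in $L^p$, and also uniformly if $p>n$. A weak limit $u$ of $v_s$ vanishes outside $U$, so $u\in X_1$. Replacing $u_s$ by $v_s$ in the second argument of $W$ changes the energy by $O(\ep)$, and lower semicontinuity completes the proof.
\end{proof}

\section{Analytic dependence on the fractional parameter}\label{sec:analytic}

\subsection{Equivalence with a local problem}

Let $\E v$ be Stein's extension to $\R^n$ of the restriction of $v$ to $\R^n\setminus\overline U$. The linear operator $\E$ is bounded on $W^{j,p}(\R^n)$ for every integer $j\ge0$ \cite[Chapter VI, Theorem 5]{St70}. By interpolation it is bounded on $H^{r,p}$, locally uniformly in $r\ge0$. Thus
\[
\Pi:=1-\E
\]
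is a bounded projection of $H^{r,p}$ onto $X_r$ for all $r\ge0$ at once.

\begin{theorem}[Analytic equivalence]\label{thm:analytic}
Let $J_s:=\Pi P_s$. On a complex disc centered at $s=1$, the operators
\[
J_s:X_1\to L^p\qquad\text{and}\qquad Q_sJ_s:X_1\to W^{1,p}
\]
are holomorphic in operator norm. For real $s\le1$ in this disc, $J_s$ is an isomorphism of $X_1$ onto $X_s$, and $D^s_\delta J_s=\nabla Q_sJ_s$. Moreover $\E L:X_1\to W^{1,p}$ is bounded and, in the respective operator norms,
\begin{equation}\label{eq:J}
J_s=1+\ep(\E L-L)+O(\ep^2),\qquad Q_sJ_s=1+\ep\,\E L+O(\ep^2).
\end{equation}
\end{theorem}

\begin{proof}
Consider the projections $\Pi_s:=Q_s\Pi P_s$. By Lemma \ref{lem:symbol} a), they are uniformly bounded on $W^{1,p}$ for complex $s$ near $1$, because they factor as
\[
W^{1,p}\xrightarrow{\ P_s\ }H^{\re s,p}\xrightarrow{\ \Pi\ }H^{\re s,p}\xrightarrow{\ Q_s\ }W^{1,p}.
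\]
By Lemma \ref{lem:symbol} b) with $\gamma=1/2$, both $\Pi P_s:W^{1,p}\to H^{1/2,p}$ and $Q_s:H^{1/2,p}\to L^p$ are holomorphic. So $\Pi_s$ is holomorphic as an operator from $W^{1,p}$ to $L^p$.

Cauchy's formula expresses the $j$-th Taylor coefficient of $\Pi_s$ as the mean of $\ep^{-j}\Pi_s$ over a circle $|\ep|=\rho$. Closed balls of $W^{1,p}$ are closed and convex in $L^p$. Hence this coefficient has norm at most $C\rho^{-j}$ as an operator on $W^{1,p}$, and $\Pi_s$ is holomorphic in that norm as well.

For $v\in X_1$ we multiply the series to obtain, in $L^p$,
\[
J_sv=v-\ep\,\Pi Lv+O(\ep^2),\qquad \Pi_sv=v+\ep(Lv-\Pi Lv)+O(\ep^2).
\]
This identifies the linear coefficients in \eqref{eq:J} and shows that $\E L$ is bounded.

Finally, let $\Theta_s:=\Pi_s\Pi+(1-\Pi_s)(1-\Pi)$, as in \cite[I.4.6]{Kato}. Since $\Theta_1=1$, this operator is invertible on $W^{1,p}$ for $s$ near $1$. It satisfies $\Theta_s\Pi=\Pi_s\Theta_s$ and agrees with $\Pi_s$ on $X_1$. So $\Pi_s$ maps $X_1$ isomorphically onto the range of $\Pi_s$, which for real $s$ is $Q_sX_s$. Applying $P_s$ gives the assertion about $J_s$.
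\end{proof}

\subsection{Linear state equations}

In this subsection $p=2$. Let $\mathbb A$ be a bounded measurable field of symmetric linear maps of $\R^{n\times n}$ with $\mathbb A(x)A:A\ge c|A|^2$. Let $S_sg\in X_s$ be the minimizer of $\W^s_g$ for $W=\frac12\mathbb A(x)A:A$. For any $s>0$, let $G_sg\in X_s$ be the weak solution of $(-\Delta)^su=g$ in $U$.

\begin{theorem}[Analyticity of solution operators]\label{thm:linear}
In the operator norm of $L^2$:
\begin{itemize}
\item[a)] $S_s$ and $D^s_\delta S_s$ extend holomorphically to a neighborhood of $s=1$.
\item[b)] $G_s$ and $\pr D^sG_s$ are real analytic on $(0,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Write $S_sg=J_sv$ with $v\in X_1$. The state equation becomes
\[
\int_\Omega\mathbb A\,\nabla Q_sJ_sv:\nabla Q_sJ_s\phi\,dx=\pr{g,J_s\phi}\qquad\text{for all }\phi\in X_1 .
\]
By Theorem \ref{thm:analytic}, both sides are bounded bilinear forms that depend holomorphically on $s$. The left one defines an invertible operator $X_1\to X_1^*$ at $s=1$. So $g\mapsto v$ is holomorphic near $s=1$, and the claim follows.

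b) The projections $\widetilde\Pi_s:=\pr D^s\Pi\pr D^{-s}$ are locally uniformly bounded on $L^2$ for $\re s>0$. Near each such $s$ they are holomorphic as maps from $L^2$ to $H^{-j,2}$ for large $j$. The argument for Theorem \ref{thm:analytic} shows that they are holomorphic on $L^2$. Given $s_0>0$, it also shows that $\pr D^{-s}\widetilde\Pi_s$ maps $Y:=\widetilde\Pi_{s_0}L^2$ isomorphically onto $X_s$ for real $s$ near $s_0$. Writing $G_sg=\pr D^{-s}\widetilde\Pi_sv$ with $v\in Y$, we get
\[
\int a_s(D)\widetilde\Pi_sv\cdot\widetilde\Pi_s\phi\,dx=\pr{g,\pr D^{-s}\widetilde\Pi_s\phi}\quad\text{for all }\phi\in Y,
\qquad a_s(\xi):=\big(|\xi|/\pr\xi\big)^{2s}.
\]
The symbols $a_s$ and $\pr\xi^{-s}$ are bounded by $1$ for $\re s>0$, so they are holomorphic with values in $L^\infty$. The form on the left is coercive at $s_0$ by Poincar\'e's inequality, and we conclude as in a).
\end{proof}

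\begin{remark}
By b) and Rellich's theorem \cite[VII.3.1]{Kato}, the Dirichlet eigenvalues of $(-\Delta)^s$ on a Lipschitz domain lie locally on analytic branches, also across $s=1$. In addition, $G_1$ maps $L^2$ into $X_{5/4}$ by \cite{JK}, so $(\pr D^s-\pr D)G_1=O(\ep)$. Together with b), this gives $\|G_sg-G_1g\|_{H^{s,2}}\le C(1-s)\|g\|_2$ for $s<1$ close to $1$.
\end{remark}

\section{Asymptotic analysis}\label{sec:asym}

In this section $g\in L^{p'}(U)$ is fixed.

\begin{definition}[First-order $\Gamma$-limit]\label{def:first}
A function $\B_g:\M_1(g)\to\R$ is the \textbf{first-order $\Gamma$-limit} of $\W^s_g$ if the following hold as $s\to1^-$.
\begin{itemize}
\item[(i)] If $u_s\to u$ in $L^p$ along a sequence and $\W^s_g(u_s)\le m_1(g)+C\ep$, then $u\in\M_1(g)$ and
\[
\liminf\frac{\W^s_g(u_s)-m_1(g)}\ep\ge\B_g(u).
\]
\item[(ii)] Every $u\in\M_1(g)$ is the $L^p$ limit of a family $u_s\in X_s$ with $\W^s_g(u_s)=m_1(g)+\ep\B_g(u)+o(\ep)$.
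\end{itemize}
\end{definition}

\subsection{Quasiconvex energies}\label{sub:Q}

Assume (Q). Write $[v]:=(v,\nabla v)$ and define, on $L^p(\Omega)\times L^p(\Omega)$,
\[
\G(a,A):=\int_\Omega W(x,a,A)\,dx-\pr{g,a}.
\]
This functional is of class $C^1$ and is Lipschitz on bounded sets. For $u\in\M_1(g)$, the \textbf{reaction force} is the functional
\[
R_u(\phi):=\G'([u])[\phi]=\int_\Omega D_AW(x,u,\nabla u):\nabla\phi+\big(D_uW(x,u,\nabla u)-g\big)\cdot\phi\,dx
\]
on $W^{1,p}(\R^n)$. It vanishes on $X_1$, so it depends only on the values of $\phi$ outside $\overline U$. There $Lu$ agrees with $\E Lu$, which lies in $W^{1,p}$ by Theorem \ref{thm:analytic}. We may therefore define $R_u(Lu):=R_u(\E Lu)$, and any other $W^{1,p}$ extension gives the same value.

The proofs of a) and b) below adapt arguments from \cite{KP,BKK}.

\begin{lemma}[Minimizing sequences]\label{lem:minseq}
Let $v_i\rightharpoonup u$ in $X_1$ and $\W^1_g(v_i)\to m_1(g)$. Then $u\in\M_1(g)$, and:
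\begin{itemize}
\item[a)] $\G([v_i]+b)=\G([v_i])+\G'([v_i])b+o(\|b\|_p)$ as $b\to0$, uniformly in $i$.
\item[b)] $\G'([v_i])\rightharpoonup\G'([u])$ in $L^{p'}(\Omega)$.
\item[c)] If $e_i\rightharpoonup0$ in $W^{1,p}(\R^n)$ and $e_i\to0$ in $W^{1,p}_{\rm loc}(\R^n\setminus\overline U)$, then $\G'([v_i])[e_i]\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
The lower semicontinuity theorem of \cite{AF} applies to every nonnegative Carath\'eodory integrand that has $p$-growth and is quasiconvex in the gradient. It gives $u\in\M_1(g)$. Applied to $\mathbf 1_\omega(W+C)$, it also gives
\[
\liminf_i\int_\omega W(x,[v_i])\,dx\ge\int_\omega W(x,[u])\,dx\qquad\text{for every measurable }\omega\subset\Omega .
\]
The integrals over $\Omega$ converge to $\int_\Omega W(x,[u])\,dx$, so the integrals over every $\omega$ converge. By the Vitali--Hahn--Saks theorem and coercivity, the functions $|[v_i]|^p$ are equi-integrable. Then so are the functions $|DW(x,[v_i])|^{p'}$, where $DW:=(D_uW,D_AW)$.

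a) Let $b_j\to0$ in $L^p$ and let $i_j$ be arbitrary indices. For a.e.\ $x$ the function $DW(x,\cdot)$ is uniformly continuous on bounded sets. Hence $DW(x,[v_{i_j}]+b_j)-DW(x,[v_{i_j}])\to0$ in measure, and in $L^{p'}$ by Vitali's theorem. The mean value theorem gives a).

b) Let $b$ be bounded and $\tau>0$. Lower semicontinuity for the integrand $W(x,\cdot+\tau b(x))$, combined with a), gives
\[
\G([u]+\tau b)\le\G([u])+\tau\liminf_i\G'([v_i])b+o(\tau).
\]
Divide by $\tau$, let $\tau\to0$, and repeat with $-b$. This shows that $\G'([v_i])b\to\G'([u])b$. Bounded $b$ are dense, so b) follows.

c) For $\phi$ in the unit ball of $X_1$ we have $\G([v_i\pm\tau\phi])\ge m_1(g)$. By a),
\[
\tau\,|\G'([v_i])[\phi]|\le\G([v_i])-m_1(g)+o(\tau).
\]
So $\G'([v_i])[\phi]\to0$ uniformly on bounded subsets of $X_1$. Given $\rho>0$, take a smooth partition of unity $\zeta_1+\zeta_2+\zeta_3=1$ with supports in $U$, in $U_\rho\setminus U_{-\rho}$ and in $\R^n\setminus\overline U$, respectively. The contribution of $\zeta_1e_i$ tends to zero by what we just proved. That of $\zeta_3e_i$ tends to zero by hypothesis. Since $e_i\to0$ in $L^p_{\rm loc}$, the contribution of $\zeta_2e_i$ is in the limit at most
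\[
C\sup_i\|DW(x,[v_i])\|_{L^{p'}(U_\rho\setminus U_{-\rho})},
\]
with $C$ independent of $\rho$. This tends to zero with $\rho$, by equi-integrability.
\end{proof}

\begin{theorem}[First-order $\Gamma$-limit, quasiconvex case]\label{thm:Q}
Under (Q), the first-order $\Gamma$-limit of $\W^s_g$ is
\begin{equation}\label{eq:BQ}
\B_g(u)=R_u(Lu)+\int_\Omega\big(g-D_uW(x,u,\nabla u)\big)\cdot Lu\,dx .
\end{equation}
\end{theorem}

\begin{proof}
Let $v_s\rightharpoonup u$ be a minimizing sequence of $\W^1_g$. By \eqref{eq:J} and Lemma \ref{lem:minseq} a),
\[
\W^s_g(J_sv_s)=\W^1_g(v_s)+\ep\,\G'([v_s])\big([\E Lv_s]-(Lv_s,0)\big)+o(\ep).
\]
Since $v_s\to u$ in $H^{1/2,p}$, we have $Lv_s\to Lu$ in $L^p$. The functions $\E L(v_s-u)$ converge weakly to zero in $W^{1,p}$. Outside $\overline U$ they equal $k*(v_s-u)$, so there they converge to zero locally in $C^1$. Parts b) and c) of Lemma \ref{lem:minseq} now give
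\begin{equation}\label{eq:Qexp}
\W^s_g(J_sv_s)=\W^1_g(v_s)+\ep\B_g(u)+o(\ep).
\end{equation}
Taking $v_s:=u$ proves (ii).

For (i), put $v_s:=J_s^{-1}u_s$. By Lemma \ref{lem:compact} and \eqref{eq:J}, this sequence is bounded in $X_1$ and converges weakly to $u$. Also $\W^1_g(v_s)=\W^s_g(u_s)+O(\ep)$, so it is a minimizing sequence. Since $\W^1_g(v_s)\ge m_1(g)$, the lower bound follows from \eqref{eq:Qexp}.
\end{proof}

\subsection{Polyconvex energies}\label{sub:P}

Assume (P). The map $J_su$ may now have infinite energy, so we change deformations only by composition, except where they are close to the identity.

Fix a ball $\mathsf B$ containing the closures of $\Omega$ and $U_1$. For $v\in W^{1,p}_0(\mathsf B)$ let
\[
\I(v):=\int_{\mathsf B}\Psi(x,I+\nabla v)\,dx,\qquad\I_g(v):=\I(v)-\pr{g,v}.
\]
If $u_s\in X_s$ and $v_s=Q_su_s$, then $u_s=v_s-\ep L_sv_s$, and so
\begin{equation}\label{eq:split}
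\W^s_g(u_s)=\I_g(v_s)+\ep\pr{g,L_sv_s}.
\end{equation}
Fix $0<\gamma<\alpha<1-n/p$ with $\gamma<1/2$. The embedding of $W^{1,p}_0(\mathsf B)$ in $C^\alpha$ is compact. By Lemma \ref{lem:symbol} b),
\begin{equation}\label{eq:unif}
v_s\rightharpoonup v\text{ in }W^{1,p}_0(\mathsf B)\quad\Longrightarrow\quad L_sv_s\to Lv\text{ in }C^{\alpha-\gamma}.
\end{equation}

\subsubsection{The reaction force}

\begin{lemma}[Moving the boundary]\label{lem:inner}
There are $t_0,C>0$ such that the following hold for $0<t<t_0$ and for $v\in W^{1,p}_0(\mathsf B)$ with $\I(v)<\infty$.
\begin{itemize}
\item[a)] If $v=0$ outside $U_{2t}$, there is $v^t\in X_1$ vanishing outside $U_{-4t}$ with
\[
|\I(v^t)-\I(v)|+\|v^t-v\|_p\le Ct(1+\I(v)).
\]
\item[b)] If $|v|\le\theta t/2$ and $|\nabla v|\le\theta/2$ a.e.\ in $U_{2t}\setminus U_t$, then $m_1(g)\le\I_g(v)+Ct(1+\I(v))$.
\end{itemize}
\end{lemma}

\begin{proof}
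a) There is a field $V\in C_c^\infty(\R^n)$ with $V\cdot\nu\le-c<0$ a.e.\ on $\partial U$, where $\nu$ is the outer normal \cite[Lemma 1.5.1.9]{Gr}. Let $\Phi_t:=\id+tV$, which is a diffeomorphism for small $t$. In a chart where $U$ lies above a Lipschitz graph, the height over the graph is comparable to the signed distance to $\partial U$. Near $\partial U$ the map $\Phi_t$ increases this height by at least $ct/2$. After multiplying $V$ by a constant, we therefore have $\Phi_t(U_{2t})\subset U_{-4t}$ for small $t$.

With $y:=\id+v$, define $v^t$ by $\id+v^t:=\Phi_t\circ y\circ\Phi_t^{-1}$. It vanishes outside $\Phi_t(U_{2t})$, and
\[
\I(v^t)=\int_{U_{2t}}\Psi\big(\Phi_t(x),\,\nabla\Phi_t(y(x))\,\nabla y(x)\,\nabla\Phi_t(x)^{-1}\big)\det\nabla\Phi_t(x)\,dx .
\]
The energy estimate follows from \eqref{eq:P1}. Since $v^t\circ\Phi_t=v+t(V\circ y-V)$, we also have $\|v^t-v\|_p\le Ct\|v\|_{W^{1,p}}\le Ct(1+\I(v))$.

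b) Multiply $v$ by a cut-off with gradient at most $1/t$ that equals $1$ on $U_t$ and $0$ outside $U_{2t}$. The product $\tilde v$ satisfies $|\nabla\tilde v|\le\theta$ in $U_{2t}\setminus U_t$. By \eqref{eq:quad} and $\Psi\ge0$, we get $\I(\tilde v)\le\I(v)+Ct$, while $\pr{g,\tilde v}=\pr{g,v}$. Now use $\tilde v^t$ as a competitor for $m_1(g)$.
\end{proof}

For $\varphi\in C_c^\infty(\mathsf B)$ and $\I(v)<\infty$, put $y:=\id+v$ and
\[
R_v(\varphi):=\int_{\mathsf B}T(x,\nabla y):\nabla\varphi(y)\,dx-\pr{g,\varphi\circ y}.
\]
The gradient of $y+\tau\varphi\circ y$ is $(I+\tau\nabla\varphi(y))\nabla y$. So \eqref{eq:P2} gives, for $|\tau|\|\nabla\varphi\|_\infty\le\theta$,
\begin{equation}\label{eq:outer}
|\I_g(v+\tau\varphi\circ y)-\I_g(v)-\tau R_v(\varphi)|\le C_\varphi\tau^2(1+\I(v)).
\end{equation}

\begin{lemma}\label{lem:stress}
If $v_i\rightharpoonup v$ in $W^{1,p}_0(\mathsf B)$ and $\I(v_i)\to\I(v)<\infty$, then $R_{v_i}(\varphi)\to R_v(\varphi)$.
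\end{lemma}

\begin{proof}
We have $v_i+\tau\varphi\circ(\id+v_i)\rightharpoonup v+\tau\varphi\circ y$. Lower semicontinuity and \eqref{eq:outer} give $\tau R_v(\varphi)\le\liminf_i\tau R_{v_i}(\varphi)+C\tau^2$. Divide by $|\tau|$ and let $\tau\to0$ from both sides.
\end{proof}

\begin{proposition}[The reaction force is a measure]\label{prop:measure}
For every $u\in\M_1(g)$ there is a unique finite $\R^n$-valued measure $\mu_u$ on $\partial U$ such that
\[
R_u(\varphi)=\int_{\partial U}\varphi\cdot d\mu_u\qquad\text{for all }\varphi\in C_c^\infty(\mathsf B).
\]
\end{proposition}

\begin{proof}
Let $\eta>\max_{\partial U}|\varphi|$. The map $u+\tau\varphi\circ(\id+u)$ equals $\tau\varphi$ outside $U$. For small $\tau\ne0$ it satisfies the hypothesis of Lemma \ref{lem:inner} b) with $t:=2\eta|\tau|/\theta$. By \eqref{eq:outer},
\[
m_1(g)\le m_1(g)+\tau R_u(\varphi)+C\eta|\tau|(1+\I(u))+O(\tau^2).
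\]
Hence $|R_u(\varphi)|\le C(1+\I(u))\max_{\partial U}|\varphi|$. Restrictions of smooth functions are dense in $C(\partial U)$, and the Riesz representation theorem applies.
\end{proof}

If $u$ and $\Psi$ are smooth, then $\mu_u$ is the boundary traction $D_F\Psi(x,I+\nabla u)\nu$ times surface measure.

\subsubsection{$\Gamma$-convergence of the rescaled energies}

Let $\chi$ and $\zeta$ be Lipschitz functions with values in $[0,1]$ and gradients at most $1/t$, such that
\[
\chi=0\text{ outside }U_{-t},\quad\chi=1\text{ on }U_{-2t},\qquad
\zeta=0\text{ outside }U_{-3t},\quad\zeta=1\text{ on }U_{-4t}.
\]
The next lemma produces a nonlocal state whose nonlocal gradient is prescribed exactly on $U_{-4t}$.

\begin{lemma}[Exact matching]\label{lem:match}
Let $t<1$ and let $\ep t^{-\gamma}$ be sufficiently small. Suppose that $z\in W^{1,p}_0(\mathsf B)$ and that $f:=(1-\chi)P_sz$ lies in $W^{1,2}\cap W^{1,\infty}$. Then there is $u_s\in X_s$ with $Q_su_s=z-e$, where $e=0$ on $U_{-4t}$ and, for $q=2$ and $q=\infty$,
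\[
\|e\|_q\le4\|f\|_q,\qquad\|\nabla e\|_q\le2\|\nabla f\|_q+C\ep t^{-1-\gamma}\|f\|_q .
\]
\end{lemma}

\begin{proof}
Let $\mathcal N$ be $P_s$ or $Q_s$. The symbol of $(\mathcal N-1)/\ep$ is bounded in $S^\gamma$. If $\phi$ vanishes at all points at distance less than $t$ from a set $\omega$, the kernel bounds and Young's inequality give
\begin{equation}\label{eq:off}
\|\mathcal N\phi\|_{L^q(\omega)}+t\|\nabla\mathcal N\phi\|_{L^q(\omega)}\le C\ep t^{-\gamma}\|\phi\|_q .
\end{equation}
The supports of $\zeta$ and $1-\chi$ are at distance at least $t$, and $Q_s$ has norm at most $q_s\le2$ on $L^q$. So the equation
\[
\tilde f=f+(1-\chi)P_s(\zeta Q_s\tilde f)
\]
can be solved in $L^2\cap L^\infty$ by a Neumann series. The solution vanishes on $U_{-2t}$, and \eqref{eq:off} gives
\[
\|\tilde f\|_q\le2\|f\|_q,\qquad\|\nabla\tilde f\|_q\le\|\nabla f\|_q+C\ep t^{-1-\gamma}\|f\|_q .
\]
Set $e:=(1-\zeta)Q_s\tilde f$. Then $\nabla e=(1-\zeta)Q_s\nabla\tilde f-Q_s\tilde f\otimes\nabla\zeta$. We estimate the last term by \eqref{eq:off} and obtain the stated bounds.

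Since $p>2$, we have $z-e\in W^{1,p}$, so $u_s:=P_s(z-e)$ lies in $H^{s,p}$. Finally,
\[
u_s=P_sz-\tilde f+P_s(\zeta Q_s\tilde f)=\chi P_s(z+\zeta Q_s\tilde f),
\]
which vanishes outside $U$.
\end{proof}

\begin{theorem}[First-order $\Gamma$-limit, polyconvex case]\label{thm:P}
Under (P), the first-order $\Gamma$-limit of $\W^s_g$ is
\begin{equation}\label{eq:BP}
\B_g(u)=\int_{\partial U}Lu\cdot d\mu_u+\int_Ug\cdot Lu\,dx .
\end{equation}
\end{theorem}

\begin{proof}
Given $u\in\M_1(g)$ and $\eta>0$, both parts of the proof use the following choices. The function $Lu$ is continuous and supported in $\overline\Omega$, so we can pick $\varphi\in C_c^\infty(\mathsf B)$ with $\|\varphi-Lu\|_\infty<\eta$. Proposition \ref{prop:measure} gives
\begin{equation}\label{eq:approx}
|R_u(\varphi)+\pr{g,Lu}-\B_g(u)|\le C\eta .
\end{equation}
The width of the boundary layer is
\[
t:=4\eta\ep/\theta .
\]
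Constants denoted by $C$ do not depend on $\eta$ or $\varphi$, while $O(\cdot)$ and $o(\cdot)$ may depend on both.

\emph{Step 1: the lower bound.} Let $u_s\to u$ be as in (i), and put $v_s:=Q_su_s$. By Lemma \ref{lem:compact} and \eqref{eq:split}, we have $u\in\M_1(g)$, $v_s\rightharpoonup u$ and $\I(v_s)\to\I(u)$. Consider
\[
z:=v_s-\ep\,\varphi\circ(\id+v_s).
\]
Outside $U$ we have $u_s=0$, that is, $v_s=\ep L_sv_s$. By \eqref{eq:unif}, $z/\ep\to Lu-\varphi$ uniformly there. So $|z|\le\eta\ep\le\theta t/2$ outside $U$ when $s$ is close to $1$.

The states $u_s$ are bounded in $C^{\alpha-\gamma}$, and $|\nabla Q_s(h)|\le C\ep|h|^{-n-1}$. For $x\notin\overline{U_t}$ it follows that
\[
|\nabla v_s(x)|\le C\ep\int_{|h|\ge t}\frac{|u_s(x-h)-u_s(x)|}{|h|^{n+1}}\,dh\le C\ep\,t^{\alpha-\gamma-1}=o(1).
\]
Thus $|\nabla z|\le\theta/2$ there, and Lemma \ref{lem:inner} b) applies to $z$. Together with \eqref{eq:outer} it gives
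\[
m_1(g)\le\I_g(z)+C\eta\ep=\I_g(v_s)-\ep R_{v_s}(\varphi)+O(\ep^2)+C\eta\ep .
\]
By \eqref{eq:split}, \eqref{eq:unif}, Lemma \ref{lem:stress} and \eqref{eq:approx},
\[
\liminf\frac{\W^s_g(u_s)-m_1(g)}\ep\ge R_u(\varphi)+\pr{g,Lu}-C\eta\ge\B_g(u)-C\eta .
\]
Letting $\eta\to0$ proves (i).

\emph{Step 2: a local competitor.} Let $u\in\M_1(g)$. With $u^t$ from Lemma \ref{lem:inner} a), now put
\[
z:=u^t+\ep\,\varphi\circ(\id+u^t).
\]
Then $z\rightharpoonup u$ in $W^{1,p}$, and $z=\ep\varphi$ outside $U_{-4t}$. By \eqref{eq:outer} and Lemmas \ref{lem:inner} and \ref{lem:stress},
\begin{equation}\label{eq:z}
\I_g(z)\le m_1(g)+\ep R_u(\varphi)+C\eta\ep+o(\ep).
\end{equation}
Since $P_sz=z-\ep L_sz$, the function $f$ of Lemma \ref{lem:match} is
\[
f=\ep(1-\chi)(\varphi-L_sz).
\]
We have $\|f\|_2=O(\ep)$. By \eqref{eq:unif}, $\|\varphi-L_sz\|_\infty\le\eta$ for $s$ close to $1$, so $\|f\|_\infty\le\eta\ep$.

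To estimate $\nabla f$, write $z=z_0+\ep\varphi$. The function $z_0$ vanishes outside $U_{-4t}$ and is bounded in $C^\alpha\cap W^{1,2}$. If $K_s$ is the kernel of $L_s$, then
\[
\nabla L_sz_0(x)=\int_{|h|\ge t}\big(z_0(x-h)-z_0(x)\big)\otimes\nabla K_s(h)\,dh\qquad\text{for }x\notin U_{-2t}.
\]
We have $|\nabla K_s(h)|\le C|h|^{-n-1-\gamma}$. By Minkowski's inequality, on this set $\nabla L_sz_0$ is $O(t^{\alpha-\gamma-1})$ in $L^\infty$ and $O(t^{-\gamma})$ in $L^2$. The function $\nabla L_s\varphi$ is bounded in both norms. The term of $\nabla f$ containing $\nabla\chi$ is at most $\eta\ep/t=\theta/4$ and is supported in a set of measure at most $Ct$. Since $\gamma<\min\{\alpha,1/2\}$, we conclude that
\[
\|\nabla f\|_\infty\le\theta/4+o(1),\qquad\|\nabla f\|_2^2\le C\eta\ep+o(\ep).
\]

\emph{Step 3: the recovery sequence.} Lemma \ref{lem:match} provides $u_s\in X_s$ with $v_s:=Q_su_s=z-e$. The error term $\ep t^{-1-\gamma}\|f\|_q$ in that lemma is $O(\ep^{1-\gamma})=o(\ep^{1/2})$. Hence
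\[
\|e\|_\infty\le4\eta\ep,\qquad\|\nabla e\|_\infty\le\theta/2+o(1),\qquad\|\nabla e\|_2^2\le C\eta\ep+o(\ep).
\]
In particular $v_s\rightharpoonup u$ in $W^{1,p}$ and $u_s\to u$ in $L^p$. On $U_{-4t}$ we have $v_s=z$. Elsewhere $\nabla v_s=\ep\nabla\varphi-\nabla e$, which has modulus at most $\theta$. By \eqref{eq:quad},
\[
\I_g(v_s)\le\I_g(z)+C\|\ep\nabla\varphi-\nabla e\|_2^2+C\|e\|_\infty\le\I_g(z)+C\eta\ep+o(\ep).
\]
Combining this with \eqref{eq:split}, \eqref{eq:unif}, \eqref{eq:z} and \eqref{eq:approx} gives
\[
\limsup_{s\to1^-}\frac{\W^s_g(u_s)-m_1(g)}\ep\le\B_g(u)+C\eta .
\]
A diagonal argument as $\eta\to0$, together with Step 1, proves (ii).
\end{proof}

\subsection{Selection of minimizers}

From now on $\B_g$ denotes \eqref{eq:BQ} or \eqref{eq:BP}, according to the case of Assumption \ref{ass}.

\begin{corollary}[Selection principle]\label{cor:select}
Let $s\to1^-$ along a sequence, and let $g_s=g+\ep h_s$ with $h_s\rightharpoonup h$ in $L^{p'}$. Then
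\[
m_s(g_s)=m_1(g)+\ep\min_{u\in\M_1(g)}\big(\B_g(u)-\pr{h,u}\big)+o(\ep).
\]
Any sequence $u_s\in\M_s(g_s)$ is precompact in $L^p$, and each of its cluster points attains the minimum on the right.
\end{corollary}

\begin{proof}
We have $\W^s_{g_s}=\W^s_g-\ep\pr{h_s,\cdot}$, and $\pr{h_s,u_s}\to\pr{h,u}$ whenever $u_s\to u$ in $L^p$. The minimizers are precompact by Lemma \ref{lem:compact}. Comparing them with the recovery sequences in (ii) gives the upper bound. Then (i) gives the lower bound and the assertion about cluster points.
\end{proof}

The case $h_s=0$ is \eqref{eq:intro}.

\section{Optimal control}\label{sec:control}

As in \cite{CS}, the admissible controls form a nonempty box
\[
\Z:=\{g\in L^{p'}(U)\ |\ \mathfrak a\le g\le\mathfrak b\text{ componentwise}\},\qquad\mathfrak a,\mathfrak b\in L^\infty(U).
\]
The cost is
\[
\F(u,g):=\mathcal J(u)+\int_U\Lambda|g|^{p'}\,dx,
\]
where $\mathcal J$ is continuous on $L^p$ and $\Lambda\in L^\infty(U)$ is bounded below by a positive constant.

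\begin{problem}[Control problem of order $s\le1$]\label{prob}
Minimize $\F$ over $\K_s:=\{(u,g)\ |\ g\in\Z,\ u\in\M_s(g)\}$.
\end{problem}

Solutions exist by the direct method \cite[Section 3]{CS}. We denote a solution by $(\overline u_s,\overline g_s)$ and the optimal value by $\mathcal V_s$. The case $s=1$ is the local problem.

\subsection{Optimal control with quadratic energy}

\begin{theorem}[Rate of convergence]
Let $p=2$, let $W=\frac12\mathbb A(x)A:A$ be as in Theorem \ref{thm:linear}, and let $\mathcal J(u)=\frac12\|u-u_{\rm des}\|_2^2$ with $u_{\rm des}\in L^2$. Then
\[
\|\overline g_s-\overline g_1\|_2+\|\overline u_s-\overline u_1\|_2+\|D^s_\delta\overline u_s-\nabla\overline u_1\|_2\le C(1-s).
\]
If $\Z$ is replaced by $L^2(U)$, then $\overline g_s$, $\overline u_s$ and $D^s_\delta\overline u_s$ are given by convergent power series in $1-s$.
\end{theorem}

\begin{proof}
The reduced costs $j_s(g):=\F(S_sg,g)$ are uniformly strongly convex. By Theorem \ref{thm:linear}, $\|j_s'-j_1'\|_2\le C\ep$ on $\Z$. The variational inequalities for $\overline g_s$ and $\overline g_1$ give
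\[
c\|\overline g_s-\overline g_1\|_2^2\le\pr{j_1'(\overline g_s)-j_s'(\overline g_s),\,\overline g_s-\overline g_1}\le C\ep\|\overline g_s-\overline g_1\|_2 .
\]
Theorem \ref{thm:linear} then bounds the other two terms. Without constraints, $\overline g_s=(S_s^TS_s+2\Lambda)^{-1}S_s^Tu_{\rm des}$, which is holomorphic at $s=1$.
\end{proof}

\subsection{Optimal control with non-convex energy}

Call a pair $(u,g)\in\K_1$ \textbf{reachable} if there are $(u_s,g_s)\in\K_s$ with $u_s\to u$ in $L^p$ and $\|g_s-g\|_{p'}=O(1-s)$. Let $\mathcal T_g$ be the tangent cone of $\Z$ at $g$, that is, the closure of $\bigcup_{\lambda>0}\lambda(\Z-g)$.

\begin{theorem}[A criterion for localization]\label{thm:reach}
Let Assumption \ref{ass} hold and let $(u,g)\in\K_1$.
\begin{itemize}
\item[a)] If $u$ is the only minimizer of $\B_g-\pr{h,\cdot}$ on $\M_1(g)$ for some $h\in\mathcal T_g$, then $(u,g)$ is reachable.
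\item[b)] If $(u,g)$ is reachable, then $u$ is a minimizer of $\B_g-\pr{h,\cdot}$ on $\M_1(g)$ for some $h\in\mathcal T_g$.
\item[c)] If some solution of the local problem is reachable, then $\mathcal V_s\to\mathcal V_1$. Moreover, every sequence $(\overline u_s,\overline g_s)$ with $s\to1^-$ has a subsequence that converges strongly in $L^p\times L^{p'}$ to a solution of the local problem.
\end{itemize}
\end{theorem}

\begin{proof}
a) By convexity, the sets $(\Z-g)/\ep$ increase as $\ep\downarrow0$, and their union is dense in $\mathcal T_g$. So there are $h_s\to h$ with $g+\ep h_s\in\Z$. Apply Corollary \ref{cor:select}.

b) Along a sequence, $(g_s-g)/\ep$ converges weakly to some $h$ in the closed convex set $\mathcal T_g$. Apply Corollary \ref{cor:select} again.

c) Reachability gives $\limsup\mathcal V_s\le\mathcal V_1$. By Lemma \ref{lem:compact}, a subsequence satisfies $\overline g_s\rightharpoonup\widehat g\in\Z$ and $\overline u_s\to\widehat u$. Let $\widetilde u_s$ be a recovery sequence for some element of $\M_1(\widehat g)$. Then
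\[
\W^1_{\widehat g}(\widehat u)\le\liminf\W^s_{\overline g_s}(\overline u_s)\le\lim\W^s_{\overline g_s}(\widetilde u_s)=m_1(\widehat g),
\]
so $(\widehat u,\widehat g)\in\K_1$. Hence $\mathcal V_1\le\F(\widehat u,\widehat g)\le\liminf\mathcal V_s$. The values therefore converge and the limit pair is optimal. It follows that $\int\Lambda|\overline g_s|^{p'}\to\int\Lambda|\widehat g|^{p'}$, and uniform convexity gives strong convergence of the controls.
\end{proof}

We finally show that localization can fail. Let $n=2$, and let $\Psi$ be any of the materials of Example \ref{ex:ogden} with $a_2=0$. The body will be a long bent channel, in which a loaded region snaps from the lower part to the upper part at a critical load.

\begin{lemma}[Snap-through]\label{lem:snap}
There are a domain $U^0\subset\R^2$, smooth except for four convex right angles, a disc $B_r\subset U^0$ and a load $g_*=\sigma_*\mathbf 1_{B_r}e_2$ with $\sigma_*>0$, such that the local energy on $U^0$ has two minimizers $u^\pm\in\M_1(g_*)$ with $u_2^+-u_2^-\ge1$ on $B_r$.
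\end{lemma}

\begin{proof}
For large $\ell$, take a smooth function $\beta$ with $|\beta'|\le1$, $\beta=0$ on $(-\infty,\ell/2]$ and $\beta=\ell/4$ on $[\ell,\infty)$. Let
\[
U=U^0:=\{x\ |\ |x_1|<2\ell,\ |x_2-\beta(x_1)|<1\}.
\]
The constants $c,C,c_1,C_1$ below do not depend on $\ell$.

\emph{Step 1: an energy barrier.} Let $u\in X_1$ have finite energy, and put $y:=\id+u$. Then $\det\nabla y>0$ a.e., so degree theory gives $y(\overline U)\subset\overline U$ \cite{Ball81}. Suppose that $u_2(0)>1$. Then $y_1(0)>\ell/2$.

For $0<\sigma<\ell/4$ consider the rectangle $\omega:=(-2\ell,\sigma)\times(-1,1)$. If $y_1\le\ell/2$ on $\partial\omega$, then
\[
0=\int_\omega\det\nabla\big((y_1-\ell/2)_+,\,y_2\big)\,dx=\int_{\omega\cap\{y_1>\ell/2\}}\det\nabla y\,dx>0,
\]
which is absurd. So $y_1>\ell/2$ somewhere on the side $\{x_1=\sigma\}$, while $y_1=\sigma$ at its endpoints. Thus $\int_{-1}^1|\partial_2y(\sigma,x_2)|^p\,dx_2\ge c\ell^p$ for a.e.\ such $\sigma$. By coercivity, for large $\ell$,
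\begin{equation}\label{eq:barrier}
u_2(0)>1\quad\Longrightarrow\quad\I(u)\ge c_1\ell^{p+1}.
\end{equation}

\emph{Step 2: a competitor.} On $(-2\ell,2\ell)\times(-1,1)$ let
\[
\Sigma(x):=(x_1,\,x_2+\beta(x_1)),\qquad Y(x):=\big(x_1+(\ell-|x_1|/2)(1-|x_2|),\,x_2\big).
\]
The map $\id+u^*:=\Sigma\circ Y\circ\Sigma^{-1}$ is the identity on $\partial U$. Its Jacobian lies in $[1/2,3/2]$ and its gradient is at most $C\ell$. Hence $\I(u^*)\le C_1\ell^{p+1}$, while $u_2^*(0)=\ell/4$.

\emph{Step 3: the critical load.} Let $\tau_1:=8C_1\ell^p$. By Morrey's inequality there is a disc $B_r\subset U$, centered at the origin, on which $|u-u(0)|\le1$ holds for $u=u^*$ and for all $u\in X_1$ with $\I(u)\le\tau_1\operatorname{diam}U$. Put $g_0:=|B_r|^{-1}\mathbf 1_{B_r}e_2$.

Let $0\le\tau\le\tau_1$, $u\in\M_1(\tau g_0)$ and $H:=u_2(0)$. Comparison with $0$ gives $\I(u)\le\tau\pr{g_0,u}\le\tau_1\operatorname{diam}U$, so the choice of $r$ applies to $u$. Comparison with $0$ and with $u^*$ now gives
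\[
\I(u)\le\tau(H+1),\qquad\tau(\ell/4-2-H)\le C_1\ell^{p+1}.
\]
If $H>1$, these inequalities and \eqref{eq:barrier} imply that $\tau>0$ and $\ell/4-2-H\le(C_1/c_1)(H+1)$. We fix $\ell>24$ so large that this forces $H\ge4$. If $\tau=\tau_1$, the second inequality excludes $H\le1$.

Consider the set of $\tau\in[0,\tau_1]$ for which some minimizer has $H\le1$, and the set for which some minimizer has $H\ge4$. These sets cover the interval. They contain $0$ and $\tau_1$, respectively, and they are closed by compactness and lower semicontinuity. So they share a point $\tau_*$, and $\tau_*>0$. Take $g_*:=\tau_*g_0$.
\end{proof}

\begin{theorem}[Failure of localization]\label{thm:fail}
There are $\delta_0,\lambda_0>0$ with the following property. Let $0<\lambda<\lambda_0$, $\delta\ge\lambda\delta_0$, $U:=\lambda U^0$ and $\Omega:=U_\delta$. Then there are a box $\Z$ and a target $u_{\rm des}$ such that, for
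\[
\F(u,g)=\|u-u_{\rm des}\|_p^p+\|g\|_{p'}^{p'},
\]
the local problem has a unique solution $(\overline u_1,\overline g_1)$, no sequence of nonlocal admissible states converges to $\overline u_1$ in $L^p$ as $s\to1^-$, and
\[
\liminf_{s\to1^-}\mathcal V_s>\mathcal V_1 .
\]
For $\delta=\lambda\delta_0$ we have $U=\Omega_{-\delta}$, which is the setting of \cite{CS}.
\end{theorem}

\begin{proof}
The corners of $U^0$ are convex, so we can fix $\delta_0>0$ with $(U^0_{\delta_0})_{-\delta_0}=U^0$. This gives the last assertion.

Write $L^{\delta}$ and $k^\delta$ to display the horizon in \eqref{eq:L}. Uniformly for $\delta'\ge\delta_0$, we have $0\le k^{\delta'}(h)\le C|h|^{-2}$ and
\[
\int_{|h|>\delta_0}k^{\delta'}\,dh=\int_{\delta_0}^\infty w(r/\delta')\,\frac{r^2-\delta_0^2}{r^3}\,dr=\log\delta'+O(1).
\]
This logarithm cancels the one in \eqref{eq:L}. Since $u^\pm$ are H\"older continuous with compact support, $\|L^{\delta'}u^\pm\|_\infty\le C$ for all $\delta'\ge\delta_0$.

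Set $u^\pm_\lambda(x):=\lambda u^\pm(x/\lambda)$ and $g_\lambda(x):=\lambda^{-1}g_*(x/\lambda)$. The maps $u^\pm_\lambda$ minimize the local energy on $U$ with load $g_\lambda$. A change of variables gives
\[
(L^\delta u^\pm_\lambda)(\lambda x)=\lambda\big(L^{\delta/\lambda}u^\pm(x)+u^\pm(x)\log\lambda\big),
\qquad
\int\varphi\cdot d\mu_{u^\pm_\lambda}=\lambda\int\varphi(\lambda x)\cdot d\mu_{u^\pm}(x).
\]
As $u^\pm=0$ on $\partial U^0$, formula \eqref{eq:BP} yields
\[
\B_{g_\lambda}(u^\pm_\lambda)=\lambda^2\big(\pr{g_*,u^\pm}\log\lambda+O(1)\big),
\]
uniformly for $\delta\ge\lambda\delta_0$. We have $\pr{g_*,u^+}>\pr{g_*,u^-}$. So there is $\lambda_0$ such that
\begin{equation}\label{eq:strict}
\B_{g_\lambda}(u^+_\lambda)<\B_{g_\lambda}(u^-_\lambda)\qquad\text{for }\lambda<\lambda_0 .
\end{equation}

Take $\Z:=\{g\ |\ g_\lambda\le g\le2g_\lambda\}$ and $u_{\rm des}:=u^-_\lambda$. The load $g_\lambda$ is the only element of least norm in $\Z$. Hence $(u^-_\lambda,g_\lambda)$ is the unique solution of the local problem, and
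\begin{equation}\label{eq:gap}
\F(u,g)\ge\mathcal V_1+\|u-u^-_\lambda\|_p^p\qquad\text{for all }u\in L^p,\ g\in\Z .
\end{equation}

Suppose that $(u_s,g_s)\in\K_s$ and $u_s\to u^-_\lambda$ in $L^p$ along a sequence $s\to1^-$. Let $u_s^+$ be a recovery sequence for $u^+_\lambda$ with load $g_\lambda$. By Lemma \ref{lem:compact} both sequences converge uniformly. So the second component of $u_s-u_s^+$ is eventually negative on $\lambda B_r$, and
\[
\W^s_{g_\lambda}(u_s)-\W^s_{g_\lambda}(u_s^+)
=\W^s_{g_s}(u_s)-\W^s_{g_s}(u_s^+)+\pr{g_s-g_\lambda,\,u_s-u_s^+}\le0 .
\]
Theorem \ref{thm:P} now gives $\B_{g_\lambda}(u^-_\lambda)\le\B_{g_\lambda}(u^+_\lambda)$, contradicting \eqref{eq:strict}. Thus no such sequence exists, and the strict inequality between the values follows from \eqref{eq:gap}.
\end{proof}

\section{Conclusion and future work}\label{sec:future}

After a change of unknown, the nonlocal gradient is an analytic perturbation of the classical one. The first-order term of the energy can be computed without regularity of minimizers, and this remains true under the constraint $\det(I+D^s_\delta u)>0$ when $p>n$. That term restricts which local states the nonlocal control problems can reach, and it may exclude the optimal one.

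Three questions remain open. First, Theorem \ref{thm:P} does not cover $p\le n$, and in particular Mooney--Rivlin materials. In that range $Lu$ need not be continuous, so its pairing with the reaction measure needs a new interpretation. Second, Theorem \ref{thm:reach} does not decide ties, which would require higher-order terms. Third, we have kept the horizon fixed. As $\delta\to0^+$ we expect the first correction to be a boundary layer energy, and identifying it for quasiconvex densities seems to require information on the trace of $\nabla u$.

\end{document}
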